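# A short proof of prior near-ignorance in the k-parameter exponential family

Claude

*Autonomous unpublished manuscript*

Benavoli and Zaffalon model prior ignorance in an exponential family with natural parameter space $\mathbb R^k$ by the improper priors $\exp(\ell^Tw)$, with $\ell$ in a bounded neighbourhood of the origin. Their main theorem states that this set is conjugate and satisfies invariance, near-ignorance, learning and convergence. This paper gives a short proof, in all dimensions at once, from the convexity of the log-partition function. The priors are limits of truncations, which we remove jointly, and unbounded mean functions are integrated by clipping. Learning and convergence are proved for the mean and for all bounded Borel functions, provided that the sample mean eventually stays in a compact subset of the mean space. This covers the setting of the original theorem, in which the posterior concentrates at a point of the parameter space. For $k=1$ we also allow arbitrary data, for the mean and for bounded Borel functions with limits at infinity. Examples show that neither the two conventions nor the condition on the data can in general be dropped.

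**Keywords:** Prior ignorance, exponential families, lower and upper expectations, convexity.

**AMS Subject Classification:** 62C10; 62F15.

## 1. Introduction

A Bayesian analyst who knows almost nothing about a parameter may prefer a set of priors $\mathscr M$ to a single noninformative prior. If the set is too small it carries information, and if it is too large the data cannot change it. Walley's near-ignorance models [2, 3] lie between these extremes: they are vacuous a priori about selected quantities, yet they learn. Benavoli and Zaffalon constructed such models for one-parameter exponential families in [4]. In [1, Theorem 4.6] they treated $k$ parameters and added translation invariance.

The proof in [1] goes through the one-parameter case and relies on the theorems of Diaconis and Ylvisaker [5] about conjugate priors. We know of no other proof. In this paper we argue directly in $\mathbb R^k$, from two observations. First, a partial derivative of a convex function increases to its global supremum along every line in the corresponding direction. This gives near-ignorance. Second, the effect of any prior in $\mathscr M$ is bounded by that of discarding a fixed number $s$ of the $n$ observations. A dilation shows that discarding them multiplies the integral of the relative likelihood by at most $(1-s/n)^{-k}$. This gives learning and convergence.

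The ingredients have precedents. The first observation is the standard description of the recession function [6, Sec. 8]. Dilation is a familiar device for log-concave functions; see Klartag and Milman [7] and Fradelizi, Madiman and Wang [8, Theorem 2.9]. Comparing a posterior with the normalized likelihood is the principle of stable estimation of Edwards, Lindman and Savage [9]. Our argument for invariance is that of [1, Lemma 4.1], and the integration that yields the posterior mean is that of [5].

Three points in the statement of [1] have to be made precise: the order in which the truncations are removed, the expectation of an unbounded function, and the admissible data. Section 3 settles them. Appendix A shows that the theorem is false with one fixed order of limits, with unclipped integrals, or with unrestricted data in dimension three.

**Notation.** We write $e_i$ for the coordinate vectors, $\partial_i$ for the partial derivatives and $|\cdot|$ for the Euclidean norm. For a probability $P$, $P[g]$ is the expectation of $g$, and $\operatorname{osc}g=\sup g-\inf g$. A function *decays exponentially* if it is bounded by $Ae^{-\alpha|w|}$ for some $A,\alpha>0$.

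## 2. Properties of a Model of Near-Ignorance

Let $\underline E,\overline E$ be the lower and upper expectations of $\mathscr M$, and let $y^n=(y_1,\dots,y_n)$ be the observations. Given classes of functions $\mathscr G_1$ and $\mathscr G_0\subseteq\mathscr G$, the properties required in [1] are as follows.

**(A1) Invariance.** $\underline E[g(\cdot+a)]=\underline E[g]$ for all $g\in\mathscr G_1$ and $a\in\mathbb R^k$.

**(A2) Prior ignorance.** $\underline E[g]=\inf g$ and $\overline E[g]=\sup g$ for all $g\in\mathscr G_0$.

**(A3) Learning.** If $g\in\mathscr G$ and $\underline E[g]<\overline E[g]$, there is $\delta$ such that, for $n\ge\delta$, either $\underline E[g|y^n]\ne\underline E[g]$ or $\overline E[g|y^n]\ne\overline E[g]$.

**(A4) Convergence.** For $g\in\mathscr G$, both $\underline E[g|y^n]-E^*[g|y^n]$ and $\overline E[g|y^n]-E^*[g|y^n]$ tend to zero. Here $E^*$ comes from some prior dominated by the likelihood. As in the proof in [1], we take the uniform prior.

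The uniform prior will belong to $\mathscr M$. Hence (A3) and (A4) both follow once we show that the *posterior imprecision*
$$\Delta_n(g)=\overline E[g|y^n]-\underline E[g|y^n]$$
tends to zero.

## 3. Exponential Families and Truncated Priors

Consider an exponential family with base measure $\mu$ and log-partition function $b(w)=\ln\int e^{y^Tw}\mu(dy)$. As in [1], $b$ is finite on $\mathscr W=\mathbb R^k$ and $\nabla^2b>0$. Thus $\nabla b$ is a homeomorphism onto an open set $\mathscr Y_0$, the mean space. This set is the interior of the convex hull of the support of $\mu$ [10, Theorem 3.6], so the sample mean $\hat y_n$ lies in its closure. The likelihood is proportional to
$$\Lambda_n(w)=\exp\big(n(\hat y_n^Tw-b(w))\big).$$

**The priors.** Let $\mathbb L\subset\mathbb R^k$ be bounded, with the origin in its interior. Put $c=\sup_{\ell\in\mathbb L}|\ell|$ and
$$\mathscr M\propto\{\exp(\ell^Tw):\ \ell\in\mathbb L\}.$$
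These kernels are truncated as in [1]. For $r\in(0,\infty)^k$, let $B_{\ell,r}$ be the box whose $i$-th side is $(-\infty,r_i]$, $[-r_i,\infty)$ or $[-r_i,r_i]$, according as $\ell_i>0$, $\ell_i<0$ or $\ell_i=0$. Let $P_{\ell,r}$ be the probability on $B_{\ell,r}$ with density proportional to $e^{\ell^Tw}$. For bounded Borel $g$, set
$$\underline E[g]=\inf_{\ell\in\mathbb L}\liminf_{r\to\infty}P_{\ell,r}[g],\qquad
\underline E[g|y^n]=\inf_{\ell\in\mathbb L}\liminf_{r\to\infty}\frac{P_{\ell,r}[g\Lambda_n]}{P_{\ell,r}[\Lambda_n]}.\tag{1}$$
Upper expectations are given by $\overline E[g]=-\underline E[-g]$. The denominator in (1) is finite. Indeed, $P_{\ell,r}$ has exponential tails, and $\Lambda_n(w)\le A_y\,e^{n|\hat y_n-y||w|}$ for each $y\in\mathscr Y_0$, where $y$ may be taken arbitrarily close to $\hat y_n$.

We adopt two conventions.

- The limit $r\to\infty$ is joint, that is, $\min_i r_i\to\infty$. The proof in [1] writes an iterated limit in one fixed order, and Example A.1 shows that this does not suffice.
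- The properties in [1] are formulated for bounded functions, but $\partial_ib$ may be unbounded. For unbounded $g$ we use the clipped function $g_m=\max(-m,\min(g,m))$ in (1), and insert $\liminf_{m\to\infty}$ after $\inf_\ell$. This is the usual kind of extension to unbounded functions; compare [11].

**The data.** In [1], the members of $\mathscr G$ are required to be continuous near the point at which the posterior from the uniform prior concentrates. The next lemma expresses the existence of such a point in $\mathscr W$ in terms of the data. It serves only to compare our hypothesis with that of [1].

**Lemma 3.1.** *If the posterior from the uniform prior concentrates at $w^*\in\mathbb R^k$, then $\hat y_n\to\nabla b(w^*)$.*

*Proof.* Given $\gamma>0$, choose $\tau>0$ with $|\nabla b(w)-\nabla b(w^*)|<\gamma$ for $|w-w^*|\le3\tau$. Suppose that $|\hat y_n-\nabla b(w^*)|\ge\gamma$, and let $u$ be the unit vector along $\hat y_n-\nabla b(w^*)$. Then $\Lambda_n$ increases in the direction $u$ throughout that ball. So the open ball of radius $\tau$ about $w^*$ has no more posterior mass than its disjoint translate by $2\tau u$. Its mass is therefore at most $1/2$, which can happen for only finitely many $n$. □

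## 4. Near-Ignorance for k-Parameter Exponential Families

The only estimate we need is the following.

**Lemma 4.1.** *Let $K\subset\mathscr Y_0$ be compact and let $\varepsilon>0$. There is $s>0$ such that, whenever $n>s$ and $\hat y_n=\nabla b(v)\in K$, the function $e^{c|w-v|}\Lambda_n(w)$ decays exponentially and*
$$\int e^{c|w-v|}\Lambda_n(w)\,dw\le e^\varepsilon(1-s/n)^{-k}\int\Lambda_n(w)\,dw.\tag{2}$$

*Proof.* Put $D(h)=b(v+h)-b(v)-\nabla b(v)^Th$, so that $\Lambda_n(v+h)=\Lambda_n(v)e^{-nD(h)}$. The function $D$ is convex, vanishes at $0$ and is positive elsewhere. By compactness there is $s>0$ such that $sD(h)\ge\varepsilon$ whenever $\nabla b(v)\in K$ and $c|h|=\varepsilon$. Since $D(th)\ge tD(h)$ for $t\ge1$,
$$c|h|\le\varepsilon+sD(h)\qquad\text{for all }h.\tag{3}$$
Let $\lambda=1-s/n\in(0,1)$. By (3) and $D(\lambda h)\le\lambda D(h)$,
$$e^{c|h|-nD(h)}\le e^{\varepsilon-(n-s)D(h)}\le e^\varepsilon e^{-nD(\lambda h)}.$$
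The middle term decays exponentially, again by (3). Integrating and substituting $h'=\lambda h$ gives (2). □

**Theorem 4.2.** *Let $\mathscr W=\mathbb R^k$, let $\mathbb L$ be bounded with the origin in its interior, and define expectations as in Section 3. Let $\mathscr G_0=\{\partial_1b,\dots,\partial_kb\}$, and let $\mathscr G=\mathscr G_1$ consist of $\mathscr G_0$ and all bounded Borel functions.*

1. *The set $\mathscr M$ satisfies conjugacy, (A1) and (A2).*
2. *For each $g\in\mathscr G$ and compact $K\subset\mathscr Y_0$, $\Delta_n(g)\to0$ uniformly over samples with $\hat y_n\in K$. Hence (A3) and (A4) hold for all data whose sample mean eventually stays in a compact subset of $\mathscr Y_0$. In particular, they hold whenever the posterior from the uniform prior concentrates at a point of $\mathscr W$.*

*Proof.* **Conjugacy.** The posterior kernel is the conjugate kernel
$$q_\ell(w)=e^{\ell^Tw}\Lambda_n(w)=\exp\big(n(z^Tw-b(w))\big),\qquad z=\hat y_n+\ell/n.$$

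**(A1).** Translate $P_{\ell,r}$ by $a$. If $\ell_i\neq0$, the effect on the $i$-th factor is to replace $r_i$ by $r_i'=r_i+a_i\operatorname{sgn}\ell_i$. If $\ell_i=0$, we keep $r_i'=r_i$, and the uniform density changes by at most $|a_i|/r_i$ in $L^1$. Thus, for bounded $g$ and large $r$,
$$\big|P_{\ell,r}[g(\cdot+a)]-P_{\ell,r'}[g]\big|\le\sup|g|\sum_i|a_i|/r_i.$$
Since $r\to\infty$ exactly when $r'\to\infty$, the lower limits agree. Clipping commutes with translation, so (A1) holds on all of $\mathscr G_1$.

**(A2).** Let $g=\partial_ib$. For all $v,w$ and $t>0$, convexity gives
$$t\,g(w+te_i)\ge b(w+te_i)-b(w)\ge t\,g(v)+b(v)-b(w)+\nabla b(v)^T(w-v).$$
Divide by $t$ and let $t\to\infty$. Since $v$ is arbitrary, $g(w+te_i)$ increases to $\sup g$ for every $w$.

Choose $\ell=\alpha e_i\in\mathbb L$ with $\alpha>0$. Then $P_{\ell,r+te_i}$ is the translate of $P_{\ell,r}$ by $te_i$. By monotone convergence, for every $r$,
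$$P_{\ell,r+te_i}[g_m]=P_{\ell,r}[g_m(\cdot+te_i)]\longrightarrow\sup g_m\qquad(t\to\infty).$$
Hence $\limsup_rP_{\ell,r}[g_m]=\sup g_m$, and letting $m\to\infty$ gives $\overline E[g]=\sup g$. The direction $-e_i$ gives $\underline E[g]=\inf g$ in the same way.

**(A3) and (A4).** Take $\varepsilon,s,n,v$ as in Lemma 4.1. Each $q_\ell$ decays exponentially, so it normalizes to a probability $Q_\ell$. For $Q_\ell$-integrable $g$, dominated convergence removes both truncation and clipping, and the posterior expectation for this $\ell$ is $Q_\ell[g]$.

Let $g$ be bounded and put $\rho(w)=e^{\ell^T(w-v)}$. Then $Q_0[\rho g]=Q_0[\rho]\,Q_\ell[g]$ and $|\rho-1|\le e^{c|w-v|}-1$. So (2) yields
$$\big|Q_\ell[g]-Q_0[g]\big|=\Big|Q_0\big[(\rho-1)(g-Q_\ell[g])\big]\Big|\le\big(e^\varepsilon(1-s/n)^{-k}-1\big)\operatorname{osc}g.\tag{4}$$
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\Delta_n(g)\to0$ uniformly over $\hat y_n\in K$.

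For $g=\partial_ib$, note that $\partial_iq_\ell=n(z_i-\partial_ib)q_\ell$. On a line parallel to $e_i$, the function $q_\ell$ is unimodal and vanishes at infinity. Along that line, $\partial_iq_\ell$ therefore integrates to $0$, and $|\partial_iq_\ell|$ integrates to twice the maximum of $q_\ell$. This maximum decays exponentially in the other variables. By Fubini's theorem, $\partial_ib$ is $Q_\ell$-integrable and
$$Q_\ell[\partial_ib]=z_i=\hat y_{ni}+\ell_i/n.\tag{5}$$
Thus $\Delta_n(\partial_ib)\le2c/n$. Properties (A3) and (A4) follow as noted in Section 2, and the last assertion follows from Lemma 3.1. □

Some remarks on the scope of the theorem are in order.

- The set $\mathbb L$ need not be closed or convex. The bounded functions in $\mathscr G$ need neither the continuity nor the integrability assumed in [1], because (4) is a bound in total variation.
- The threshold $\delta$ in (A3) depends on the data only through $K$. The condition on the data holds almost surely under sampling from the model, by the law of large numbers.
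- The proofs of (A1), (A3) and (A4) also work for iterated limits in any order. So does that of (A2) when $\partial_ib$ depends on $w_i$ alone.
- The proof of (A2) works without clipping whenever $\partial_ib$ is integrable under the truncated priors used in it.

### 4.1 *One Parameter and Arbitrary Data*

Theorem 4.2 includes $k=1$. The one-parameter discussion in [1] also admits sample means on the boundary of $\mathscr Y_0$, and we now cover this case. If the posterior from the uniform prior is improper, $E^*$ is the limit of its truncations.

**Corollary 4.3.** *In Theorem 4.2, let $k=1$. Let $g$ be either $b'$ or a bounded Borel function with limits at $\pm\infty$. Then $\Delta_n(g)\to0$ uniformly over all samples. Thus (A4) holds for every sequence of observations, and (A3) holds with $\delta$ independent of the data.*

*Proof.* Consider first $g=b'$. If $z\in\mathscr Y_0$, then $q_\ell$ is log-concave with a unique maximum, so it decays exponentially and (5) holds. If $z\ge\sup\mathscr Y_0$, then $q_\ell$ is increasing and integrable at $-\infty$. The truncated posteriors then escape to $+\infty$, and the expectation is $\sup\mathscr Y_0$. The case $z\le\inf\mathscr Y_0$ is symmetric. In each case the expectation is the point of the closure of $\mathscr Y_0$ nearest to $z$, so $\Delta_n(b')\le2c/n$.

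Now let $g$ be bounded. Choose $M>0$ so that $g$ is within $\varepsilon$ of its respective limits outside $[-M,M]$. Theorem 4.2 covers the samples with $\hat y_n\in[b'(-M-2),b'(M+2)]$. Suppose that $\hat y_n>b'(M+2)$, and put $\gamma=b'(M+2)-b'(M+1)>0$. Then
$$q_\ell(w+1)\ge e^{n\gamma-c}q_\ell(w)\qquad(w\le M).$$
So for $r\ge M+1$, every truncated posterior gives $(-\infty,M]$ mass at most $e^{c-n\gamma}$. Its expectation of $g$ is therefore within $\varepsilon+e^{c-n\gamma}\operatorname{osc}g$ of $g(+\infty)$. The remaining case is symmetric. □

If $\hat y_n$ tends to an endpoint of $\mathscr Y_0$, the proof uses only the limit of $g$ at the corresponding end.

## 5. Comparison with Earlier Arguments

In [1], near-ignorance is obtained from a two-sided integral estimate in one dimension, followed by a reduction to one coordinate. That reduction disregards the dependence of $\partial_ib$ on the other coordinates. Here one tangent inequality and monotone convergence replace both steps.

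Convergence is inferred in [1] from $\ell/n\to0$. Because the posteriors themselves change with $n$, this inference needs an estimate. The customary source of one is asymptotic normality of the posterior. Brunel [12] has recently proved this for log-concave posteriors under i.i.d. sampling, also using linear growth of the kind in (3). Lemma 4.1 needs no Gaussian approximation, no Taylor expansion and no evaluation of a normalizing constant. It also shows that the posteriors are proper, so no result of [1] or [5] is assumed.

## 6. Conclusions

With the conventions of Section 3, the theorem of Benavoli and Zaffalon follows from the convexity of $b$. Translating the truncated priors gives invariance and prior ignorance. Dilating the likelihood gives learning and convergence for sample means in compact subsets of the mean space. It would be useful to know which multivariate families learn about their mean from every sequence of observations, since Example A.3 shows that not all do.

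## Appendix A. Why the Conventions and the Condition on the Data Are Needed

These examples are not used in the proofs. That finitely additive limits can depend on the choice of truncations is well known; see [13].

**Example A.1 (a fixed order of limits).** Let $\mu$ be counting measure on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. Then
$$\partial_1b(w)=\frac{\sinh w_1}{\cosh w_1+\cosh w_2}$$
has range $(-1,1)$. If $r_2\to\infty$ first, then for every $\ell$ the law of $w_1$ stays fixed while $|w_2|\to\infty$ in probability. Hence the lower and upper expectations of $\partial_1b$ are both $0$, and (A2) fails. In the opposite order it fails for $\partial_2b$.

**Example A.2 (no clipping).** In the Poisson family, $b'(w)=e^w$. Take $\mathbb L=[-1,1]$. Then $P_{\ell,r}[b']=\infty$ for $\ell<0$, and $P_{\ell,r}[b']\to\infty$ for $\ell\ge0$. Without clipping, $\underline E[b']$ would be $\infty$, although $\inf b'=0$.

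**Example A.3 (unrestricted data).** Let $C\subset\mathbb R^2$ be a circle through the origin, and let $\nu$ be a discrete probability whose atoms are dense in $C$. Let $\mu$ consist of a unit mass at $(1,0,0)$ and a copy of $\nu$ in the plane $\{0\}\times\mathbb R^2$. Write $w=(t,x)$ and $N(x)=\int e^{y^Tx}\nu(dy)$. Then
$$\theta:=\partial_1b=\frac{e^t}{e^t+N(x)}$$
has range $(0,1)$. Suppose that every observation equals $(1,0,0)$, so that $\Lambda_n=\theta^n$, and fix $n$.

Since $\theta$ and $\theta^n$ are increasing functions of $\theta$, we have $P[\theta^{n+1}]\ge P[\theta^n]P[\theta]$ for any probability $P$. Hence $\overline E[\theta|y^n]\ge\overline E[\theta]=1$.

For the lower expectation, choose $p\in C\setminus\{0\}$ so close to $0$ that $\ell=(0,np)\in\mathbb L$. Put $\beta=\ln(1+N)$. This is the log-partition function of $\delta_0+\nu$, and its mean space is the open disc bounded by $C$. For fixed $r_1$ and $|t|\le r_1$, the function $\theta$ lies within constant factors of $e^{-\beta}$. So the truncated posterior mean of $\theta$ is at most a constant times
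$$\int_{\mathbb R^2}e^{np^Tx-(n+1)\beta(x)}dx\Big/\int_{B'}e^{np^Tx-n\beta(x)}dx,$$
where $B'$ is the box in the variable $x$.

The numerator is finite by (3) applied to $\beta$, since $np/(n+1)$ lies in the open disc. The integrand in the denominator is positive and increases along the outer normal to $C$ at $p$. The denominator therefore tends to infinity as $r_2,r_3\to\infty$. As $r_1$ is arbitrary, $\underline E[\theta|y^n]=0$.

Thus the posterior is vacuous about $\partial_1b\in\mathscr G_0$ for every $n$, and both (A3) and (A4) fail.
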